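\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newcommand{\DEF}{\sl}
\newcommand{\rk}{\mathop{\mathrm{rank}}\nolimits}
\newcommand{\nnegrk}{\mathop{\mathrm{rank}_+}\nolimits}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{Nonnegative factorizations, shared randomness, and a rank method for extended formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Faenza, Fiorini, Grappe and Tiwary identified the logarithm of the nonnegative rank of a matrix with the cost of computing it in expectation with \emph{private} coins. The standard lower bounds on this cost, other than the rank, remain valid for \emph{shared} coins. This includes hyperplane separation, the self-scaled bound and common information. In this paper, we use an algebraic method to prove lower bounds where all of these fail. First, we construct $0/1$ matrices, which are slack matrices of clique inequalities, whose rank and standard bounds are at most $r$ and whose nonnegative rank is $r^{\Omega(\lg r/(\lg\lg r)^2)}$. For $0/1$ matrices this is the largest possible gap, up to the factor $(\lg\lg r)^2$. Second, we give explicit integer matrices with $\ell$-bit inputs and rank polynomial in $\ell$ that cost $O(\lg \ell)$ with shared coins and $\Omega(\ell/\lg^3\ell)$ with private coins. Third, both lower bounds hold, without any loss, for each factor of a tensor power. Hence the common randomness rate needed to generate a distribution exactly, with a seed of fixed length, can be exponentially larger than both its common information and the logarithm of its rank.
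\end{abstract}

\section{Introduction}

Yannakakis~\cite{Yan} proved that the smallest size of an extended formulation of a polytope is the nonnegative rank of its slack matrix. He also obtained formulations from deterministic communication protocols. His main example was a protocol with $O(\lg^2 n)$ bits for the slack $1-|K\cap I|$ of a stable set $I$ in the inequality of a clique $K$, in any $n$-vertex graph.\footnote{We write $\lg$ for the logarithm in base $2$.} Faenza, Fiorini, Grappe and Tiwary~\cite{FFGT}, and independently Zhang~\cite{Zhang}, found the model in which this connection is exact. If the players toss private coins and must produce a nonnegative output with the correct expectation, then the optimal number of bits for a matrix $S$ is $\lceil\lg\nnegrk(S)\rceil$.

Strong lower bounds followed. They rest on rectangle coverings~\cite{FMPTW}, on common information~\cite{BP}, or on hyperplane separation, with which Rothvo\ss~\cite{RotM} settled the case of the perfect matching polytope. The self-scaled bound of Fawzi and Parrilo~\cite{FP} is a further bound of this kind. All of them assign weights to the entries of $S$ and show that no single rectangle collects much weight. Such an argument survives averaging over protocols, so it cannot tell private coins from shared ones.

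For bounded-error protocols this would be harmless, because Newman's theorem~\cite{Newman} replaces shared coins by a small sample of their outcomes. A sample has a bias, however, and computation in expectation tolerates none. One obstacle is immediate: the $n\times n$ matrix with zeros on the diagonal and ones elsewhere has constant cost with shared coins, but it has rank $n$. Slack matrices have small rank, so the relevant question is the following. \emph{Is the rank the only obstacle to removing shared coins? If not, does it become the only obstacle for $0/1$ matrices, or when many instances are handled at once?}

Some gaps are known. Brugger~\cite{Brugger} showed that hyperplane separation can be weak when the slack matrix is not rescaled. For the spanning tree polytope of the complete graph, Pelleriti and Pokutta~\cite{PP} show that the self-scaled bound is $\Theta(n^2\lg n)$ and, in a later version, that the extension complexity is $\Omega(n^3/\lg^7 n)$. This is a polynomial gap. (We know the second bound only through its statement, and cannot compare its proof with ours.) Counting and genericity arguments~\cite{RotC,Shitov} also use no weights, but they do not produce explicit matrices with small integer entries.

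\paragraph{Our contribution} We answer all parts of the question negatively, with gaps that are nearly as large as possible. Let $\rho(S)$ be the least total coefficient in an expression of $S$ as a nonnegative combination of rectangles. For an integer matrix, $\lg\rho(S)$ is the cost with shared coins up to one bit, and $\rho(S)$ caps the weight-based bounds under every rescaling. We prove three results.

\begin{itemize}
\item We determine, up to $\lg\lg$ factors in the exponent, how large the nonnegative rank of a $0/1$ matrix can be when its rank and $\rho$ are at most $r$. It is always $r^{O(\lg r)}$, and it can be $r^{\Omega(\lg r/(\lg\lg r)^2)}$ (Theorem~\ref{thm:bool}). The example is a clique versus stable set matrix. Thus Yannakakis' deterministic protocol can be nearly optimal among all private-coin protocols, whatever their variance, on an instance where shared coins save almost a square root.

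\item We give an explicit system of covering inequalities whose slack matrix has $\ell$-bit row and column indices, rank and $\rho$ polynomial in $\ell$, and nonnegative rank $2^{\Omega(\ell/\lg^3\ell)}$ (Theorem~\ref{thm:exp}). The trivial upper bound is $2^\ell$.

\item We show that amortization does not reduce either lower bound. This contrasts with the approximate setting, where the amortized logarithm of the nonnegative rank equals the common information~\cite{Wyner,BJLP} (Corollary~\ref{cor:amort}).
\end{itemize}

Section~\ref{sec:cc} sets up the model with shared coins. Section~\ref{sec:rank} gives the lower bound tool, which is Razborov's rank measure~\cite{Razborov} applied to \emph{all} rectangles that avoid the zeros of $S$. The inequality itself is immediate. The difficulty is that these rectangles are arbitrary, whereas in applications to monotone computation~\cite{Razborov,PR,dRMNPRV} they come from a short given list. Section~\ref{sec:ex} describes the two examples and their protocols. Section~\ref{sec:lb} shows how the zeros of each example control every such rectangle.

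Lower bounds of order $n^{\tilde\Omega(\lg n)}$ for clique versus stable set matrices are known from work of Balodis, Ben-David, G\"o\"os, Jain and Kothari~\cite{BBGJK}, which followed G\"o\"os~\cite{Goos}. They are bounds on the rectangle covering number, which is polynomial in our example. G\"o\"os, Pitassi and Watson~\cite{GPW} proved a corresponding bound for deterministic protocols.

Our first construction uses the cheat sheets of Aaronson, Ben-David and Kothari~\cite{ABK}, in the two-party form of Anshu et al.~\cite{Anshu}. Our second uses pebbling formulas composed with equality. De Rezende et al.~\cite{dRMNPRV} used these to separate monotone real formulas from monotone Boolean formulas, and Lemma~\ref{lem:design} is a version of their argument. Matrices of the form ``number of witnesses minus one'' appear in~\cite{FFGT,Hrubes,GJW}.

\section{Preliminary definitions and results}

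\subsection{Factorizations and rectangles}

The {\DEF nonnegative rank} $\nnegrk(S)$ is the least number of nonnegative rank-one matrices that sum to $S$. If $S$ records the slacks of finitely many points in finitely many inequalities, then any polyhedron that contains the points and satisfies the inequalities has extension complexity at least $\nnegrk(S)-1$, see~\cite{BFPS}.

We write $J$ for the all-ones matrix, $\circ$ for the entrywise product, $\otimes$ for the tensor product and $\|S\|_\infty$ for the largest entry. A {\DEF rectangle} $R=A\times B$ is identified with its $0/1$ indicator matrix, and $M[R]$ or $M[A,B]$ is the corresponding submatrix of $M$. The rectangle is {\DEF positive} for $S$ if it contains no zero of $S$. The {\DEF mass} of a nonnegative matrix $S$ is
$$
\rho(S):=\min\Big\{\sum_R\lambda_R \;:\; S=\sum_R\lambda_R R,\ \lambda\geqslant 0\Big\},
$$
where $R$ ranges over all rectangles. An intersection of rectangles is a rectangle, so
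\begin{equation}\label{eq:mass}
\rho(S+S')\leqslant\rho(S)+\rho(S')\qquad\text{and}\qquad\rho(S\circ S')\leqslant\rho(S)\rho(S').
\end{equation}
Repeating rows or columns does not change the mass, and $\rho(J-R)\leqslant 2$ for every rectangle $R$. A nonnegative rank-one matrix has mass at most its largest entry $t$. Indeed, write it as $t\,ab^\top$ with the entries of $a$ and $b$ in $[0,1]$, and round these entries independently to $0$ or $1$.

\subsection{Two directed graphs}\label{sec:graphs}

The second example needs two directed graphs on $[n]$, where $n=h2^h$. In both, arcs go from smaller to larger vertices and in-degrees are at most $2$.

The first graph is hard to pebble. In the {\DEF pebble game} one starts with no pebbles, may put a pebble on a vertex whose in-neighbors all carry pebbles, and may remove a pebble at any time. Paul, Tarjan and Celoni~\cite{PTC} proved the following. The graphs are explicit by the superconcentrators of Gabber and Galil~\cite{GG}.

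\begin{lemma}[\cite{PTC,GG}]\label{lem:ptc}
For every large $n$ one can construct in polynomial time a graph $H_1$ as above, a vertex $t$ and an integer $d=\Omega(n/\lg n)$ such that no play that keeps at most $d$ pebbles on $H_1$ ever pebbles $t$.
\end{lemma}

The second graph, $H_2$, stays connected after deletions. Divide $[n]$ into consecutive blocks $0,\ldots,2^h-1$ of $h$ vertices each, with positions $0,\ldots,h-1$ in each block. Include all arcs $(v,v+1)$. For $0\leqslant j<h$ and $i+2^j<2^h$, add an arc from the last vertex of block $i$ to position $j$ of block $i+2^j$. The next proof follows the ``good vertex'' argument of Erd\H{o}s, Graham and Szemer\'edi~\cite{EGS}. Blocks are used to reduce the in-degree, as in~\cite{ABP}.

\begin{lemma}\label{lem:robust}
To every $\Sigma\subseteq[n]$ with $|\Sigma|<2^h/(16h)$ one can assign a vertex $g(\Sigma)\notin\Sigma$ so that the set $W(\Sigma)$ of vertices reachable from $g(\Sigma)$ in $H_2-\Sigma$ satisfies
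$$
n-|W(\Sigma)|\leqslant 32h^2|\Sigma|+h,\qquad\text{and}\qquad W(\Sigma')\subseteq W(\Sigma)\ \text{ whenever }\ \Sigma\subseteq\Sigma'.
$$
\end{lemma}

\begin{proof}
Let $Z$ be the set of blocks that meet $\Sigma$. Call block $i$ {\DEF bad} if, for some $0\leqslant j\leqslant h$, the open interval $(i-2^j,i+2^j)$ contains more than $2^j/(4h)$ elements of $Z$, and {\DEF good} otherwise. Taking $j=0$ shows that the blocks of $Z$ are bad. An interval $Q$ that witnesses a bad block contains fewer than $8h|Z\cap Q|$ integers. A minimal family of such intervals that covers the bad blocks covers no integer three times. So there are at most $16h|Z|<2^h$ bad blocks.

Let $i<i'$ be good, and let $2^e\leqslant i'-i<2^{e+1}$. Choose $s$ uniformly in $\{0,\ldots,2^e-1\}$ and put $s':=i'-i-s$. Consider the sequence of blocks
$$
i+(s\bmod 2^j)\quad(j=0,\ldots,e),\qquad\text{followed by}\qquad i'-(s'\bmod 2^j)\quad(j=e,\ldots,0).
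$$
It runs from $i$ to $i'$, and each step adds $0$ or a power of two. A term with index $j$ is uniform on $2^j$ blocks at distance less than $2^j$ from $i$ or from $i'$. It therefore lies in $Z$ with probability at most $1/(4h)$. There are at most $2h$ terms, so for some $s$ all of them avoid $Z$. Hence $H_2-\Sigma$ has a path from the last vertex of block $i$ to the last vertex of block $i'$.

Let $g(\Sigma)$ be the last vertex of the first good block. Then $W(\Sigma)$ contains the last vertex of every good block, and all of every good block that directly follows a good block. At most $32h|Z|+1$ blocks remain, which gives the first claim. If $\Sigma\subseteq\Sigma'$, then blocks that are good for $\Sigma'$ are good for $\Sigma$. Thus $g(\Sigma')\in W(\Sigma)$, which gives the second.
\end{proof}

\section{Communication complexity}\label{sec:cc}

\subsection{Private and shared coins}

In a {\DEF private-coin protocol}~\cite{FFGT}, Alice holds a row index $x$ and Bob a column index $y$. They exchange bits, each using coins that the other does not see, and one of them outputs a nonnegative number. The protocol {\DEF computes $S$ in expectation} if the mean output is $S(x,y)$ on every input. Its {\DEF complexity} is the largest number of bits exchanged. By~\cite[Theorem~2]{FFGT}, the least complexity is $\lceil\lg\nnegrk(S)\rceil$.

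A {\DEF shared-coin protocol} is a probability distribution over private-coin protocols, drawn independently of the inputs and known to both players. Here large outputs must be charged for, since otherwise the coins could simply guess the input. The {\DEF cost} is $c+\lg t$, where $c$ bounds the number of bits and $t\geqslant1$ bounds the outputs.

Such a charge would make little difference for private coins. Given a factorization with $r$ terms, scale each term so that Alice's factor has largest entry $1$. Alice picks a term uniformly, and sends its index with probability equal to her factor. Bob then outputs $r$ times his factor, which is at most $r\|S\|_\infty$. If no index is sent, the output is $0$.

\begin{proposition}\label{prop:shared}
For a nonzero matrix $S$ of nonnegative integers, the least cost of a shared-coin protocol computing $S$ in expectation lies between $\lg\rho(S)$ and $\lg\rho(S)+1$.
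\end{proposition}

\begin{proof}
Fix the shared coins. Each of the at most $2^c$ complete transcripts contributes to the mean output a nonnegative matrix of rank at most one with entries at most $t$. Averaging gives $\rho(S)\leqslant2^ct$. Conversely, let the coins choose $R$ with probability $\lambda_R/\rho(S)$. Alice says whether her row meets $R$. Bob outputs $\rho(S)$ if the input lies in $R$, and $0$ otherwise.
\end{proof}

\subsection{Lower bounds that do not see the difference}

The {\DEF hyperplane separation bound} of $S$ equals $\rho(S)/\|S\|_\infty$, by linear programming duality~\cite[Proposition~3]{Brugger}. The {\DEF self-scaled bound}~\cite{FP} is the least $\sum_i\lambda_i$ such that $S=\sum_i\lambda_iA_i$, where $\lambda_i\geqslant0$ and each $A_i$ has rank one and satisfies $0\leqslant A_i\leqslant S$. Finally, let $(X,Y)$ be distributed proportionally to $S$. The {\DEF common information}~\cite{Wyner} is the least mutual information between $(X,Y)$ and a variable given which $X$ and $Y$ are independent.

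\begin{proposition}\label{prop:caps}
Let $S$ be a matrix of nonnegative integers. Let $S'\neq0$ arise from $S$ by multiplying rows and columns by nonnegative numbers. Then the hyperplane separation bound and the self-scaled bound of $S'$ are at most $\rho(S)$, and its common information is at most $\lg\rho(S)$. Moreover, if $S$ has $e$ entries, then its support is covered by at most $(1+\ln e)\rho(S)$ positive rectangles.
\end{proposition}

\begin{proof}
Take an optimal expression $S=\sum_R\lambda_RR$. Each rectangle used is positive, so $R\leqslant S$ by integrality. Scaling gives $S'=\sum_R\lambda_RR'$ with $0\leqslant R'\leqslant S'$, and we discard the terms with $R'=0$. This proves the claim on the self-scaled bound. Since $\rho(R')\leqslant\|S'\|_\infty$, it also proves the claim on hyperplane separation.

Normalize $S'$ to have sum $1$, and let $|R'|$ be the sum of the entries of $R'$. Choose $R$ with probability $\lambda_R|R'|$, and then $(X,Y)$ from the product distribution $R'/|R'|$. By Jensen's inequality, the mutual information between $R$ and $(X,Y)$ is
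$$
\mathbb{E}\lg\frac{R'(X,Y)}{|R'|\,S'(X,Y)}\leqslant\mathbb{E}\lg\frac1{|R'|}\leqslant\lg\sum_R\lambda_R .
$$
Finally, $\lambda$ is a fractional cover of the support of $S$, and greedy rounding loses a factor of at most $1+\ln e$~\cite{Lovasz}.
\end{proof}

For $0/1$ matrices, rank and mass together do give an upper bound.

\begin{proposition}\label{prop:ceiling}
If $S$ is a $0/1$ matrix whose rank and mass are at most $r$, where $r\geqslant2$, then $\nnegrk(S)\leqslant r^{O(\lg r)}$.
\end{proposition}

\begin{proof}
Delete repeated rows and columns. At most $2^r$ of each remain, so by Proposition~\ref{prop:caps} the ones are covered by $C=O(r^2)$ rectangles. Lov\'asz and Saks~\cite{LS} showed that a $0/1$ matrix of rank at most $r$ with such a cover has a deterministic protocol with $O(\lg r\cdot\lg C)$ bits.
\end{proof}

\section{Factorizations vs.\ ranks of submatrices}\label{sec:rank}

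For a nonzero nonnegative matrix $S$, define
$$
\eta(S):=\max_M\ \frac{\rk(M\circ S)}{\max\{\rk M[R]:R\text{ positive for }S\}},
$$
where $M$ ranges over the real matrices with $M\circ S\neq0$. The choice $M=J$ gives the rank of $S$.

\begin{lemma}\label{lem:rank}
For every $s\geqslant1$ we have $\nnegrk(S^{\otimes s})\geqslant\eta(S)^s$.
\end{lemma}

\begin{proof}
Fix $M$, and let $\alpha$ be the largest rank of $M$ on a positive rectangle of $S$. Let $R$ be a nonempty positive rectangle of $S^{\otimes s}$. Projecting its rows and columns to the $i$-th coordinate gives a positive rectangle $R_i$ of $S$. Now $M^{\otimes s}[R]$ is a submatrix of $M[R_1]\otimes\cdots\otimes M[R_s]$, so its rank is at most $\alpha^s$.

Suppose $S^{\otimes s}=\sum_{j=1}^ra_jb_j^\top$ with $a_j,b_j\geqslant0$. The support of each term is a positive rectangle $R$. The matrix $M^{\otimes s}\circ a_jb_j^\top$ is $M^{\otimes s}[R]$ with its rows and columns rescaled, padded with zeros. Summing over $j$ gives
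$$
\rk(M\circ S)^s=\rk(M^{\otimes s}\circ S^{\otimes s})\leqslant r\alpha^s.\qedhere
$$
\end{proof}

In this proof a term with a tiny coefficient costs as much as any other term. This is why the bound can distinguish private from shared coins.

\section{Examples}\label{sec:ex}

We now define the two matrices and bound their rank and mass.

\subsection{A clique versus stable set matrix}\label{sec:exbool}

Let $k$ be large and $m:=\binom{2^k}{k}$, so that $\lg m=\Theta(k^2)$. Let $F_1$ be the $m\times m$ matrix indexed by the $k$-subsets of $[2^k]$, with $F_1(x,y)=1$ if $x\cap y=\varnothing$ and $0$ otherwise. Let $F_0:=J-F_1$. It is classical that $F_1$ is nonsingular~\cite{KN}: its eigenvalues are $(-1)^j\binom{2^k-k-j}{k-j}$ for $0\leqslant j\leqslant k$.

Both matrices have small mass. Let $Z$ be a uniformly random subset of $[2^k]$. Then
$$
F_1(x,y)=4^k\Pr[x\subseteq Z,\ y\cap Z=\varnothing],
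$$
so $\rho(F_1)\leqslant4^k$. For $F_0$, sum over the least common element $w$ of $x$ and $y$, and over the numbers $i,j<k$ of elements of $x$ and $y$ below $w$. The disjointness of these two initial parts is expressed in the same way, with mass $2^{i+j}$. Hence $\rho(F_0)\leqslant8^k$.

Both also have small covers. Put $T:=2k^24^k$. A given disjoint pair is missed by $T$ independent choices of $Z$ with probability less than $2^{-2k^2}\leqslant m^{-2}$. The intersecting pairs are covered by $2^k$ rectangles, one for each element. So for $e\in\{0,1\}$ we can fix rectangles $C_{e,1},\ldots,C_{e,T}$ whose union is the support of $F_e$.

Let $K=2^c$ be the largest power of two with $K\leqslant\frac14\lg m$. The elements of $\{0,1\}^c$ are called {\DEF addresses}. Let $\Gamma$ be the cyclic group of order $T^c+1$, and let its nonzero elements name the tuples in $[T]^c$.

Alice's input is $(x,u)$, where $x=(x_1,\ldots,x_c)$ is a tuple of $k$-subsets and $u$ assigns an element $u_a\in\Gamma$ to each address $a$. Bob's input $(y,v)$ has the same form. Address $a$ is {\DEF valid} if $u_a-v_a$ is nonzero and names a tuple $(j_1,\ldots,j_c)$ with $(x_i,y_i)\in C_{a_i,j_i}$ for all $i$. The only address that can be valid is
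$$
\alpha(x,y):=\big(F_1(x_1,y_1),\ldots,F_1(x_c,y_c)\big).
$$
Define $S_{\mathrm{cl}}$ to be $0$ if this address is valid, and $1$ otherwise.

\begin{proposition}\label{prop:bool}
Let $r:=2K|\Gamma|^28^{kc}$, so that $\lg r=\Theta(k\lg k)$. Then $S_{\mathrm{cl}}$ has rank and mass at most $r$. Moreover, there is a graph with at most $r$ vertices such that $S_{\mathrm{cl}}$ is the matrix of slacks of some of its stable sets in some of its clique inequalities.
\end{proposition}

\begin{proof}
For fixed $a$, $u_a$ and $v_a$, the inputs on which $a$ is valid form a rectangle. These at most $K|\Gamma|^2$ rectangles partition the zeros, so the rank is at most $K|\Gamma|^2+1\leqslant r$. As in~\cite{Yan}, take the rectangles as vertices, and join two of them if they share a row. The rectangles that meet a row form a clique, those that meet a column form a stable set, and the entry is one minus the size of their intersection.

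For the mass, write
$$
S_{\mathrm{cl}}=\sum_a\ [\alpha(x,y)=a]\cdot[a\text{ is not valid}],
$$
where brackets denote indicators. By~\eqref{eq:mass} the first factor has mass at most $8^{kc}$. The second has mass at most $2|\Gamma|^2$.
\end{proof}

\subsection{A system of covering inequalities}\label{sec:excov}

Let $n=h2^h$ be large, and take $H_1$, $H_2$, $t$ and $d$ from Section~\ref{sec:graphs}. For $v\in[n]$, let $P(v)$ be the set of in-neighbors of $v$ in $H_1\cup H_2$, so that $|P(v)|\leqslant4$. Add a vertex $n+1$ with $P(n+1):=\{t\}$.

Let $N:=2n^2$. Alice holds $x\in[N]^n$ and Bob holds $y\in[N]^n$. Their {\DEF pattern} $z\in\{0,1\}^n$ is given by $z_v=[x_v=y_v]$, and we set $z_{n+1}:=0$. A function of $z$ is also regarded as a matrix indexed by $(x,y)$. Write $z^U:=\prod_{v\in U}z_v$, and define
$$
f_v:=z^{P(v)}(1-z_v),\qquad V:=\sum_{v=1}^{n+1}f_v,\qquad S_{\mathrm{cov}}:=V-J.
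$$
The least $v$ with $z_v=0$ has $f_v=1$, so the entries of $S_{\mathrm{cov}}$ lie in $\{0,\ldots,n\}$.

Fixing Alice's symbols on $P(v)\cup\{v\}$ splits $f_v$ into at most $N^5$ rectangles. Hence $V=R_1+\cdots+R_m$ for $m\leqslant(n+1)N^5$ rectangles $R_i$. Associate with $y$ the point $w\in\{0,1\}^m$ that records which $R_i$ meet column $y$. Associate with $x$ the inequality $\sum w_i\geqslant1$, where the sum is over the $R_i$ that meet row $x$. Then $S_{\mathrm{cov}}$ is the slack matrix of these points and inequalities.

The concluding section of~\cite{FFGT} observes that a count minus one is easy to compute once one of the counted objects is known. Here the natural object is the first difference between $x$ and $y$, which hashing identifies up to a small error. The resulting bias depends on $V$ alone, and so it can be removed exactly.

\begin{proposition}\label{prop:cov}
We have $\rk(S_{\mathrm{cov}})\leqslant m+1$ and $\rho(S_{\mathrm{cov}})\leqslant8m^3$.
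\end{proposition}

\begin{proof}
The rank bound is clear. Write $S:=S_{\mathrm{cov}}$ and $\delta:=1/(4m)$. Let $E_v$ be the indicator that $x$ and $y$ agree on all coordinates before $v$. Hash these two prefixes by a uniformly random function with $4m$ values. The probability of a collision is $\tilde E_v:=(1-\delta)E_v+\delta J$, so $\rho(\tilde E_v)\leqslant4m$.

The product $f_v\circ E_v$ indicates that $v$ is the least index with $z_v=0$. Hence $\sum_vf_v\circ E_v=J$, and
$$
\sum_vf_v\circ\tilde E_v=(1-\delta)J+\delta V=J+\delta S.
$$
Since $f_v$ is a $0/1$ matrix, $f_v\circ S=\sum_{u\neq v}f_v\circ f_u$. Therefore
$$
S\circ(J+\delta S)=\sum_v\sum_{u\neq v}f_v\circ f_u\circ\tilde E_v,
$$
and by~\eqref{eq:mass} this matrix has mass at most $4m^3$.

It remains to divide by $J+\delta S$. The matrix $Q:=mJ-V=\sum_i(J-R_i)$ has mass at most $2m$. With $\kappa:=1+\delta(m-1)\geqslant1$ we have $J+\delta S=\kappa J-\delta Q$. The entrywise inverse of this matrix is
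$$
\sum_{j\geqslant0}\kappa^{-j-1}\delta^jQ^{\circ j},
$$
where $Q^{\circ j}$ is the entrywise power. The $j$-th term has mass at most $2^{-j}$. There are finitely many rectangles, so the sum has mass at most $2$. One more use of~\eqref{eq:mass} completes the proof.
\end{proof}

\section{When private coins force large size}\label{sec:lb}

For each example we find a matrix $M$ such that $M\circ S$ has full or nearly full rank, while $M$ has much smaller rank on every positive rectangle.

\subsection{The clique versus stable set matrix}

We use the notation of Section~\ref{sec:exbool}. Let $G:=F_1^{\otimes c}$, a nonsingular matrix indexed by the tuples $x$ and $y$. Excluding a single address already destroys most of its rank.

\begin{lemma}\label{lem:miss}
If $\alpha$ omits some address on a rectangle $X\times Y$, then $\rk G[X,Y]\leqslant c\,m^{c-1}$.
\end{lemma}

\begin{proof}
Let $b$ be the omitted address. Form $G_b$ from $G$ by replacing the $i$-th factor $F_1$ by $F_1-J=-F_0$ whenever $b_i=0$. Then $G_b(x,y)=0$ unless $\alpha(x,y)=b$, so $G[X,Y]=(G-G_b)[X,Y]$. Making the replacements one at a time writes $G-G_b$ as a sum of at most $c$ tensor products, each with a factor $J$. Each of them has rank at most $m^{c-1}$.
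\end{proof}

\begin{theorem}\label{thm:bool}
For infinitely many $r$ there is a $0/1$ matrix $S$ of rank and mass at most $r$ such that, for all $s\geqslant1$,
$$
\frac1s\lg\nnegrk(S^{\otimes s})=\Omega\!\left(\frac{\lg^2r}{(\lg\lg r)^2}\right),
$$
with an absolute implied constant. The matrix $S$ records slacks of stable sets in clique inequalities of a graph with at most $r$ vertices.
\end{theorem}

\begin{proof}
Take $S:=S_{\mathrm{cl}}$. We have $K=\Theta(k^2)$ and $\lg r=\Theta(k\lg k)$. By Proposition~\ref{prop:bool} and Lemma~\ref{lem:rank}, it suffices to prove $\eta(S)\geqslant2^{K/2}/3$. Define
$$
M\big((x,u),(y,v)\big):=G(x,y)\cdot[u=v].
$$
No address is valid when $u=v$. Thus $M\circ S=M$, and this matrix is nonsingular of order $\omega:=m^c|\Gamma|^K$.

Let $A\times B$ be a positive rectangle. For each $x$, let $L(x)$ be the set of addresses $a$ for which $\{u_a:(x,u)\in A\}$ has at most $|\Gamma|/2$ elements. Define $L'(y)$ from $B$ in the same way. We claim that
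\begin{equation}\label{eq:lists}
\alpha(x,y)\in L(x)\cup L'(y)\qquad\text{for all }x,y.
\end{equation}
Let $a:=\alpha(x,y)$. The rectangles $C_{e,j}$ cover the support of $F_e$, so there is a nonzero $\gamma\in\Gamma$ such that $u_a-v_a=\gamma$ makes $a$ valid. If~\eqref{eq:lists} fails, then $\{u_a:(x,u)\in A\}$ and $\{v_a+\gamma:(y,v)\in B\}$ each contain more than half of $\Gamma$. They intersect, and this gives a zero of $S$ in $A\times B$, a contradiction.

If $|L(x)|\geqslant K/2$, then $A$ has at most $2^{-K/2}|\Gamma|^K$ rows $(x,u)$. Delete the rows of all such $x$, and likewise the columns with $|L'(y)|\geqslant K/2$. This lowers the rank of $M[A,B]$ by at most $2\cdot2^{-K/2}\omega$.

Group the remaining rows by $L(x)$ and the remaining columns by $L'(y)$. This gives at most $4^K$ blocks. In each block the two sets together have fewer than $K$ elements, so by~\eqref{eq:lists} the function $\alpha$ omits an address on the corresponding rectangle $X\times Y$. The block is a submatrix of the tensor product of $G[X,Y]$ with an identity matrix of order $|\Gamma|^K$. By Lemma~\ref{lem:miss}, its rank is at most $c\,\omega/m$. Using $m\geqslant2^{4K}$, we conclude that
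$$
\rk M[A,B]\leqslant\big(2\cdot2^{-K/2}+c\,4^K/m\big)\,\omega\leqslant3\cdot2^{-K/2}\omega.\qedhere
$$
\end{proof}

By Proposition~\ref{prop:ceiling}, only the factor $(\lg\lg r)^2$ could be improved.

\subsection{The covering inequalities}

We now use the notation of Section~\ref{sec:excov}. Put $\beta:=2(2n)^{-(d-4)}N^n$.

\begin{lemma}\label{lem:design}
There is a matrix $M$ with $\rk M\geqslant(1-1/n)N^n$ and $\rk(M\circ f_v)\leqslant\beta$ for all $v\in[n+1]$.
\end{lemma}

\begin{proof}
A {\DEF move} adds a vertex $v\in[n]$ to a set that contains $P(v)$, or removes $v$ from such a set. Let $\mathcal{U}$ be the family of sets that can be reached from $\varnothing$ by moves, passing only through sets of size at most $d$. Such a sequence of moves is a play of the pebble game on $H_1$. By Lemma~\ref{lem:ptc}, no member of $\mathcal{U}$ contains $t$.

By M\"obius inversion there is a function $\mu:\{0,1\}^n\to\mathbb{R}$ with $\sum_z\mu(z)z^U=[U\in\mathcal{U}]$ for all $U\subseteq[n]$. We claim that
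\begin{equation}\label{eq:design}
\sum_z\mu(z)f_v(z)z^U=0\qquad\text{whenever }|U|\leqslant d-5.
\end{equation}
For $v\leqslant n$ the sum is $[U\cup P(v)\in\mathcal{U}]-[U\cup P(v)\cup\{v\}\in\mathcal{U}]$. Both sets have size at most $d$, and they are equal or differ by a move, which is reversible. For $v=n+1$ the sum is $[U\cup\{t\}\in\mathcal{U}]=0$.

Let $M$ be the matrix of the function $\varphi(z):=(-1)^{n-|z|}\mu(z)$. In the multilinear expansion of any function $\psi$ on $\{0,1\}^n$, the coefficient of $z^{[n]\setminus U}$ is
$$
\sum_z(-1)^{n-|z|}\psi(z)\prod_{u\in U}(z_u-1).
$$
So $z^{[n]}$ has coefficient $1$ in $\varphi$. By~\eqref{eq:design}, the expansion of $\varphi f_v$ contains only monomials $z^{[n]\setminus U}$ with $|U|\geqslant d-4$.

As a matrix, $z^{[n]\setminus U}$ has rank $N^{n-|U|}$. The monomials with $|U|=j$ thus contribute rank at most $n^jN^{n-j}=(2n)^{-j}N^n$. Summing over $j\geqslant d-4$ gives the second assertion. Summing over $j\geqslant1$ shows that $M$ differs from the identity by a matrix of rank at most $N^n/n$, which gives the first.
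\end{proof}

A positive rectangle need not lie in the support of any $f_v$. We will cut it into parts that do, and parts with few rows. Set
$$
p:=\left\lfloor\frac{d-6}{132h^2}\right\rfloor=\Omega\!\left(\frac{n}{\lg^3n}\right),\qquad q:=33h^2p.
$$
Since $d<n$, for large $n$ we have $1\leqslant p<2^h/(16h)$ and $4q\leqslant d-6$.

\begin{lemma}\label{lem:cut}
The matrix $M$ of Lemma~\ref{lem:design} has rank at most $2n^{-p}N^n$ on every positive rectangle of $S_{\mathrm{cov}}$.
\end{lemma}

\begin{proof}
For $I\subseteq[n]$, let $\partial I:=\{v\in[n+1]\setminus I:P(v)\subseteq I\}$. This set is nonempty. If $x$ and $y$ agree exactly on $I$, then $S_{\mathrm{cov}}(x,y)=|\partial I|-1$.

Fix a nonempty positive rectangle. We build a tree of states. A {\DEF state} consists of a nonempty subrectangle $A\times B$, disjoint sets $I,L\subseteq[n]$ and a set $\Sigma\subseteq I$, subject to two conditions.
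\begin{itemize}
\item[(a)] There are symbols $c_v$, for $v\in I\cup L$, such that every $x\in A$ has $x_v=c_v$ on $I\cup L$, and every $y\in B$ has $y_v=c_v$ on $I$ and $y_v\neq c_v$ on $L$.
\item[(b)] $|\Sigma|+|L|\leqslant p$ and $I\cap W(\Sigma)=\varnothing$, with $W$ as in Lemma~\ref{lem:robust}.
\end{itemize}
By (b) and Lemma~\ref{lem:robust}, every state has $|I|\leqslant q$. The root is the given rectangle with $I=L=\Sigma=\varnothing$. A state with $|\Sigma|+|L|=p$ is {\DEF final} and has no children. Any other state falls into one of two cases.

\medskip\noindent\emph{Case 1: some $v\in\partial I$ differs from $g(\Sigma)$.} On $A\times B$ we have $f_v=1-z_v$, so
$$
M[A,B]=(M\circ f_v)[A,B]+(M\circ z_v)[A,B].
$$
The first term has rank at most $\beta$. If $v\in L$ or $v=n+1$, the second term vanishes and the state has no children. Otherwise the second term consists of at most $N$ blocks of $M$, one for each common value of $x_v$ and $y_v$. The nonempty blocks are the children, with $v$ added to $I$.

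To check (b), note that every vertex of $W(\Sigma)$ other than $g(\Sigma)$ has an in-neighbor in $W(\Sigma)$, and hence outside $I$. Since $P(v)\subseteq I$, we get $v\notin W(\Sigma)$.

\medskip\noindent\emph{Case 2: $\partial I=\{g(\Sigma)\}$.} A pair that agrees exactly on $I$ is a zero of $S_{\mathrm{cov}}$, so $A\times B$ contains no such pair. Fix $y^*\in B$. Every $x\in A$ agrees with $y^*$ at some $v\notin I$, and $v\notin L$ by (a). Partition $A$ into sets $A_v$ according to the least such $v$. Split each $A_v\times B$ in two:
\begin{itemize}
\item on the columns with $y_v=y_v^*$, add $v$ to both $I$ and $\Sigma$;
\item on the other columns, add $v$ to $L$.
\end{itemize}
The nonempty parts are the children. There are at most $2n$ of them, and they partition $A\times B$. Condition (a) holds with $c_v=y_v^*$. Condition (b) holds because $W(\Sigma\cup\{v\})\subseteq W(\Sigma)\setminus\{v\}$.

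\medskip
By subadditivity, the rank of $M$ on the root is at most $\beta$ times the number of states, plus the sum of $|A|$ over the final states. To bound both terms, give a state the weight $N^{-|I\setminus\Sigma|}(2n)^{-|\Sigma|-|L|}$. The root has weight $1$, and in both cases the weights of the children sum to at most the weight of their parent.

In particular, the weights of the final states sum to at most $1$. By (a), a final state has
$$
|A|\leqslant N^{n-|I\setminus\Sigma|-p}=\text{weight}\cdot(2n/N)^pN^n=\text{weight}\cdot n^{-p}N^n.
$$
So the final states contribute at most $n^{-p}N^n$.

Every step enlarges $I\cup L$, so the tree has at most $q+p+1\leqslant n$ levels. The weights on each level sum to at most $1$, and every weight is at least $N^{-q}(2n)^{-p}\geqslant(2n)^{-2q-p}$. There are therefore at most $n(2n)^{2q+p}$ states. Since $\beta\leqslant2(2n)^{-4q-2}N^n$, they contribute at most
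$$
(2n)^{p-2q-1}N^n\leqslant n^{-p}N^n.\qedhere
$$
\end{proof}

\begin{theorem}\label{thm:exp}
Let $\ell:=n\lg N$ be the length of the inputs of $S_{\mathrm{cov}}$. The entries of $S_{\mathrm{cov}}$ are integers between $0$ and $\ell$, computable in time polynomial in $\ell$. Its rank and mass are polynomial in $\ell$. For all $s\geqslant1$,
$$
\frac1s\lg\nnegrk\big(S_{\mathrm{cov}}^{\otimes s}\big)=\Omega\!\left(\frac{\ell}{\lg^3\ell}\right),
$$
with an absolute implied constant.
\end{theorem}

\begin{proof}
The statements on entries, rank and mass follow from the construction and Proposition~\ref{prop:cov}. We have $M\circ S_{\mathrm{cov}}=\sum_vM\circ f_v-M$. By Lemma~\ref{lem:design}, for large $n$,
$$
\rk(M\circ S_{\mathrm{cov}})\geqslant(1-1/n)N^n-(n+1)\beta\geqslant N^n/2.
$$
With Lemma~\ref{lem:cut} this gives $\eta(S_{\mathrm{cov}})\geqslant n^p/4$. Now $p\lg n=\Omega(n/\lg^2n)$ and $\ell=\Theta(n\lg n)$, so Lemma~\ref{lem:rank} completes the proof.
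\end{proof}

Thus every linear program whose projection contains the points of Section~\ref{sec:excov} and satisfies the covering inequalities has size $2^{\Omega(\ell/\lg^3\ell)}$. Yet the slacks can be computed with shared coins at cost $O(\lg\ell)$, by Proposition~\ref{prop:shared}.

\subsection{Many instances at once}

Let $\pi$ be a probability distribution on pairs. Two players want to generate $s$ independent samples of $\pi$, one coordinate each, without communicating. They have private coins and a common random seed of fixed length, whose distribution they may choose. If an error in total variation that tends to $0$ is allowed, the least seed length per sample is the common information of $\pi$~\cite{Wyner,BJLP}. If no error is allowed, it is
$$
\lim_{s\to\infty}\frac1s\lg\nnegrk(\pi^{\otimes s}),
$$
the logarithm of the {\DEF asymptotic nonnegative rank}~\cite{YT,CLT}. This limit is at least the common information, and at least the logarithms of the rank and of the fractional covering number of the support. All three can be exponentially too small at the same time.

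\begin{cor}\label{cor:amort}
Let $\pi$ be proportional to $S_{\mathrm{cov}}$, or to any rescaling of its rows and columns by positive numbers. Then the common information of $\pi$, and the logarithms of its rank and of its fractional covering number, are $O(\lg\ell)$. Exact generation of $\pi$ requires $\Omega(\ell/\lg^3\ell)$ seed bits per sample.
\end{cor}

\begin{proof}
Positive rescaling changes neither the support, nor the rank, nor the nonnegative rank of any tensor power. Apply Proposition~\ref{prop:caps} and Theorem~\ref{thm:exp}.
\end{proof}

\section{Concluding remarks}

The privacy of the coins in the characterization of~\cite{FFGT} is essential, even for $0/1$ matrices of small rank and even after amortization. Our results have two limits that should be stated.

First, both examples are slack matrices of a chosen set of points in a chosen set of valid inequalities. Neither is the complete facet--vertex slack matrix of one polytope. It would be interesting to find a polytope with a known linear description for which $\eta$ is superpolynomially larger than the mass. The matrix of Theorem~\ref{thm:bool} suggests trying stable set polytopes of perfect graphs, but we do not claim that our graph is perfect.

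Second, Lemma~\ref{lem:rank} uses nonnegativity only to ensure that each term vanishes on the zeros of $S$. The bounds therefore hold for signed decompositions with that property. For the same reason, the method gives nothing beyond the rank for matrices without zeros, such as those that arise from approximate extended formulations.

We also leave open whether the factor $(\lg\lg r)^2$ in Theorem~\ref{thm:bool} can be removed.

\end{document}
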